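\documentclass{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\sg}{\mathsf{g}}
\newcommand{\se}{\mathsf{s}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\par\noindent\emph{Proof.}}{\hfill$\square$\par\medskip}

\begin{document}

\title{On the vacuum entanglement of uniformly convex oscillator chains with arbitrary inhomogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We study the ground state of a chain of $L$ quantum oscillators with Compton length $\xi$. The masses and the anharmonic nearest-neighbour potentials may vary arbitrarily along the chain, provided that the masses and second derivatives are bounded above and below and the third derivatives are bounded. At every cut at least $\xi$ sites from the ends, the entanglement entropy is at most $(\frac14+o(1))\log\xi$. No smaller coefficient is valid for all values of the bounds. At all but $O(L\xi^{-\delta})$ of these cuts, the entropy is within $\varepsilon\log\xi$ of the conformal value $\frac16\log\xi$; here $\delta>0$ depends on $\varepsilon$ and the bounds. The proof shows that, at scales between the lattice spacing and $\xi$, every subsequential continuum limit has the covariances of a free field on a measurable background.
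\end{abstract}

\section{Introduction}

A quantum field on a non-homogeneous background has no spatial symmetry with which to identify or compute its vacuum. Werpachowski~\cite{werpachowski} treated this difficulty on the lattice. For a quadratic Hamiltonian with a sparse matrix $W$, the vacuum is described by $W^{\pm1/2}$, and he showed that these matrices are entrywise limits of the same powers of finite sections of $W$. His estimate deteriorates when the spectral gap closes, and it does not extend to interacting fields. It therefore leaves open which features of the homogeneous vacuum survive on a general background as the continuum limit is approached.

We answer this question in one dimension for the entanglement entropy $S$ between two adjacent sections. For a homogeneous scalar field with Compton length $\xi$, conformal field theory predicts $S\sim\frac16\log\xi$~\cite{cc}, and the harmonic chain can be solved exactly~\cite{pc}. We allow uniformly convex interactions and impose no relation between the parameters at different sites: no periodicity, slow variation or statistical stationarity. We find that $\frac16$ is still the coefficient at most cuts of every such chain. At the remaining cuts the coefficient can be larger, and its least upper bound is $\frac14$.

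The closest rigorous results known to us are the following. The logarithmic negativity of a symmetrically bisected harmonic chain was computed in~\cite{aepw}; our bound~\eqref{eq:harm} is a counterpart without symmetry. Area laws hold for harmonic systems with a gap~\cite{ce} or with localizing disorder~\cite{nss,bsw}, while the entropy of the ordered massless chain diverges~\cite{bsw}. For interacting bosons, \cite{kk} gives bounds which grow as a power of the inverse gap.

In the physics literature, slowly varying backgrounds are treated by conformal field theory in curved space~\cite{dsvc}. A single defect lowers the coefficient of the logarithm~\cite{ss,pe}, and a conformal interface cannot raise it~\cite{karch}. Our extremal example resembles the nested pairs of~\cite{vrl}, but its parameters stay bounded above and below.

The proof replaces $W^{1/2}$ by the Hessian of $-\log\psi$, where $\psi$ is the ground state. We represent this matrix by an elliptic problem, in the spirit of Helffer and Sj\"ostrand~\cite{hs} and of the translation invariant limit theorem of Naddaf and Spencer~\cite{ns}. An argument of Meyers~\cite{meyers} takes the place of the ergodic theorem, and the limit is identified by the method of Murat and Tartar~\cite{mt}. Short wavelengths are controlled with Caffarelli's contraction theorem~\cite{caffarelli}, used to compare spectra as in~\cite{milman}.

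\section{Main result}

Fix $K\ge1$. A \emph{chain} is a Hamiltonian
\[
H=\sum_i\frac{\pi_i^2}{2\mu_i}+\sum_iV_i(\phi_{i+1}-\phi_i)+\frac1{2\xi^2}\sum_ip_i\phi_i^2\ ,\qquad \pi_i=-\mathrm{i}\,\partial/\partial\phi_i\ ,
\]
on an interval of $L$ integers with free ends. Here $\xi\ge2$, the $V_i$ are smooth, and
\begin{equation}
\label{eq:hyp}
K^{-1}\le\mu_i,\ p_i,\ V_i''\le K\ ,\qquad |V_i'''|\le K\ .
\end{equation}
The cut $x$ separates the sites $i\le x$ from the sites $i>x$. It is \emph{interior} if each side has at least $\xi$ sites. Let $S(x)$ be the von Neumann entropy of either side in the ground state $\psi$.

\begin{theorem}
\label{thm:entropy}
For every $K\ge1$ and $\varepsilon>0$ there are $C,\delta>0$ such that every chain satisfying~\eqref{eq:hyp} has the following properties.
\begin{enumerate}
\item[(a)] Every interior cut satisfies $S(x)\le(\frac14+\varepsilon)\log\xi+C$.
\item[(b)] All but at most $CL\xi^{-\delta}$ interior cuts satisfy $|S(x)-\frac16\log\xi|\le\varepsilon\log\xi$.
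\end{enumerate}
The coefficient $\frac14$ is optimal in the following sense.
\begin{enumerate}
\item[(c)] There is an absolute constant $C_0$ such that, for all $K,\xi\ge2$, some harmonic chain satisfying~\eqref{eq:hyp} has an interior cut with
\[
S(x)\ge\Big(\frac14-\frac{C_0}{\log K}\Big)\log\xi-\log K\ .
\]
\end{enumerate}
\end{theorem}

The proof rests on a description of the continuum limits. Write $(\nabla v)_i=v_{i+1}-v_i$ and
\[
\phi(f)=\ip f\phi\ ,\qquad\pi(f)=\ip f\pi\ ,\qquad\eta(f)=\ip f{\nabla\phi}=\phi(\nabla^Tf)\ .
\]
Let $\cK_\Lambda$ be the set of $\Lambda$-Lipschitz functions supported in $[-\Lambda,\Lambda]$. The \emph{sample} of a function $F$ is the vector $F^{x,\ell}_i=F((i-x)/\ell)$. For measurable $m,a\colon\R\to[K^{-1},K]$, let $\cA=(-m^{-1}\partial_ya\,\partial_y)^{1/2}$ on $L^2(m\,dy)$, and put
\begin{equation}
\label{eq:D}
\cD_{m,a}(F)=\ip F{\cA F}_{L^2(m)}=\min_{u(0,\cdot)=F}\int_0^\infty\!\!\int_\R\big(m\dot u^2+au'^2\big)\,dy\,dt\ .
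\end{equation}
Dots and primes on $u$ denote derivatives in $t$ and $y$.

\begin{theorem}
\label{thm:limit}
Consider a sequence of chains with the same $K$, sites $x_n$ at distance at least $\xi_n/2$ from the ends, and scales $\ell_n\to\infty$ with $\ell_n/\xi_n\to0$. There are a subsequence and measurable $m,a\colon\R\to[K^{-1},K]$ such that the ground state variances satisfy
\[
2\Var\pi(F^{x_n,\ell_n})\to\cD_{m,a}(F)\ ,\qquad2\Var\eta(F^{x_n,\ell_n})\to\cD_{1/a,1/m}(F)\ ,
\]
uniformly on every $\cK_\Lambda$. The function $m$ is the weak-$*$ limit of the rescaled masses. For harmonic chains, $1/a$ is the weak-$*$ limit of the rescaled $1/V_i''$.
\end{theorem}

In the proofs, $C$ and $c$ depend only on $K$ unless a subscript says otherwise. The term $O(1)$ may depend on all auxiliary parameters, but not on the chain or the cut. We write $\mu$ for the diagonal mass matrix and
\[
\Omega=(\nabla^T\nabla+\xi^{-2})^{1/2}\ ,\qquad[v]^2=\sum_{i<k}\frac{(v_i-v_k)^2}{(k-i)^2}+\frac{\norm v^2}\xi\ .
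\]
Even reflection and Fourier series give $[v]^2\asymp\ip v{\Omega v}$. Note also that $\norm{\Omega^{-1}\nabla^Tf}\le\norm f$. When a cut is fixed, we place it at $0$ and put $A=\{i\ge1\}$ and $B=\{i\le0\}$. The distance from $i$ to the opposite side is $d_i\ge1$.

\section{Physical example}
\label{sec:example}

We first recall some standard facts. Put
\[
\sg(t)=(1+t)\log(1+t)-t\log t\ ,\qquad\se(\nu)=\sg\big((\nu-1)/2\big)\ .
\]
For $\nu,\nu'\ge1$ and $\theta>0$,
\begin{equation}
\label{eq:s}
\begin{gathered}
\log\nu\le\se(\nu)\le\min(1+\log\nu,\ \operatorname{arcosh}\nu)\ ,\\
|\se(\nu)-\se(\nu')|\le\theta+C_\theta|\log(\nu/\nu')|\ .
\end{gathered}
\end{equation}
Linear functionals $Q_k$ of the field and \emph{dual vectors} $e_k$, with $Q_k(e_l)=\delta_{kl}$, define \emph{modes} $(Q_k,P_k)$, where $P_k=\pi(e_k)$. These generate a tensor factor $\mathfrak a$ of the Hilbert space. If $X$ and $Y$ are twice the covariance matrices of the $Q_k$ and of the $P_k$, then
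\begin{equation}
\label{eq:gauss}
S(\mathfrak a)\le\sum_k\se(\nu_k)\ ,\qquad\text{where the $\nu_k^2$ are the eigenvalues of $XY$.}
\end{equation}
This follows by diagonalizing $X$ and $Y$ simultaneously and using subadditivity and the maximal entropy of a thermal oscillator. Equality holds if $\psi$ is a real Gaussian.

The \emph{canonical correlations} $\tanh\alpha_k$ of a positive block matrix $X$ are the singular values of $X_{AA}^{-1/2}X_{AB}X_{BB}^{-1/2}$. They can only decrease if each group of variables is replaced by some of its linear combinations. Let $\Sigma=1$ on $A$ and $\Sigma=-1$ on $B$. Reduction to $2\times2$ blocks shows that, apart from ones, $X_{AA}(X^{-1})_{AA}$ has eigenvalues $\cosh^2\alpha_k$ and $X\Sigma X^{-1}\Sigma$ has eigenvalues $e^{\pm2\alpha_k}$.

\paragraph{The harmonic chain.}
Let the potential be $\frac12\ip\phi{W\phi}$, and put $\tilde W=\mu^{-1/2}W\mu^{-1/2}$. Then $\psi\propto e^{-\ip\phi{M\phi}/2}$, where
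\[
M=\mu^{1/2}\tilde W^{1/2}\mu^{1/2}\ ,\qquad M\mu^{-1}M=W\ .
\]
Thus $S(0)=\sum_k\se(\cosh\alpha_k)$, with the $\alpha_k$ of $X=M^{-1}$.

The $e^{2\alpha_k}$ are eigenvalues of $\tilde W^{-1/2}(\Sigma\tilde W\Sigma)^{1/2}$. The squared singular values of this matrix are the eigenvalues of $W^{-1}\Sigma W\Sigma$. Since $\ip v{(\Sigma W\Sigma-W)v}=4V_0''v_0v_1$, only one of them exceeds $1$. It is at most $C\xi$, because $\norm v_\infty^2\le C\xi\norm{\Omega v}^2$ when $L\ge\xi$. Weyl's inequality for products of eigenvalues and singular values~\cite{bhatia} gives
\begin{equation}
\label{eq:harm}
S(0)\le\sum_k\alpha_k\le\tfrac14\log\xi+C\ .
\end{equation}

\paragraph{An extremal background.}
We now prove Theorem~\ref{thm:entropy}(c). The constants in this paragraph are absolute, and we may assume that $K$ is large. Take $\lceil\xi\rceil$ sites on each side, $W=K^{-1}\Omega^2$ and $\Gamma=K^2$. Put $\mu_i=K$ on the heavy segments $\Gamma^b\le d_i\le2\Gamma^b$, $b\ge1$, and $\mu_i=1/K$ elsewhere.

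For $1\le b\le n=\lfloor\log_\Gamma\xi\rfloor-1$, let $h_b$ equal $1$ for $d_i\le2\Gamma^b$ and fall linearly to $0$ at $d_i=\Gamma^{b+1}$. Let $\ip{g_b}v$ be the mean of $v$ on the $b$-th heavy segment of $A$ minus its mean on that of $B$. Then
\[
\begin{aligned}
\ip{h_b}{\mu h_b}&\le CK\Gamma^b\ ,&\ip{h_b}{Wh_b}&\le CK^{-1}\Gamma^{-b-1}\ ,\\
\ip{g_b}{W^{-1}g_b}&\le CK\Gamma^b\ ,&\ip{g_b}{\mu^{-1}g_b}&\le CK^{-1}\Gamma^{-b}\ .
\end{aligned}
\]
By $M\mu^{-1}M=W$ and the Cauchy--Schwarz inequality,
\[
|\ip{h_b}{Mh_{b'}}|\le CK^{-1-|b-b'|}\ ,\qquad|\ip{g_b}{M^{-1}g_{b'}}|\le CK^{-|b-b'|}\ .
\]
For $v=\sum_bt_bh_b$, the first bound gives $\ip v{Mv}\le CK^{-1}\norm t^2$. The second gives
\[
\ip{\Sigma v}{M\Sigma v}\ge c\sum_b\ip{g_b}{\Sigma v}^2=4c\sum_b\Big(\sum_{b'\ge b}t_{b'}\Big)^2\ge c\norm t^2\ .
\]
By the min-max principle, $n$ of the numbers $e^{2\alpha_k}$ are at least $cK$. Hence $S(0)\ge n(\frac12\log K-C)$ by~\eqref{eq:s}, which proves (c).

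\section{Proof of Theorem~\ref{thm:limit}}

\paragraph{A nonlinear square root.}
Write $\psi=e^{-U}$. Let $M(\phi)$ be the Hessian of $U$, and $W(\phi)$ the Hessian of the total potential, so that $K^{-1}\Omega^2\le W\le K\Omega^2$.

The function $U$ is smooth, and $M$ lies between two positive multiples of the identity, which for now may depend on the chain. To see this, rescale to unit masses and use the Feynman--Kac formula relative to an Ornstein--Uhlenbeck process of frequency $\omega$, which is affine in its starting point. Then $\psi e^{\omega\norm\phi^2/2}$ is log-concave for small $\omega$ by Pr\'ekopa's theorem, and log-convex for large $\omega$ by H\"older's inequality; see~\cite{bl}.

Consider the diffusion $dz=-\mu^{-1}\partial U(z)\,dt+\mu^{-1/2}d\beta$, where $\beta$ is a Brownian motion. It is reversible for $\psi^2$, with generator $\mathcal L=-\psi^{-1}(H-E_0)\psi$. We take it stationary unless $z_0$ is specified. Two differentiations of the Schr\"odinger equation give
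\begin{equation}
\label{eq:riccati}
M\mu^{-1}M-\mathcal LM=W\ .
\end{equation}
The derivative $w=w^f$ of $z_t$ with respect to $z_0$ in the direction $f$ solves $\mu\dot w=-M(z_t)w$ with $w_0=f$. For adapted, absolutely continuous processes, put
\[
\cB(\zeta,\tilde\zeta)=\E\int_0^\infty\big(\ip{\dot\zeta}{\mu\dot{\tilde\zeta}}+\ip\zeta{W(z_t)\tilde\zeta}\big)\,dt\ .
\]

\begin{lemma}
\label{lem:M}
If $\cB(\zeta,\zeta)<\infty$, then
\begin{equation}
\label{eq:EL}
\cB(\zeta,w^f)=\E\ip{\zeta_0}{M(z_0)f}\ .
\end{equation}
At every point, $K^{-1}\Omega\le M\le K\Omega$, the off-diagonal entries of $M$ are non-positive, and its row sums are non-negative. For fixed vectors $f,g$ with supports at distance $r$,
\begin{equation}
\label{eq:rellich}
\E\norm{Mf}^2\le K^2\norm{\Omega f}^2\ ,\qquad|\ip g{Mf}|\le Ce^{-cr/\xi}[f][g]\ .
\end{equation}
\end{lemma}

\begin{proof}
By~\eqref{eq:riccati} and It\^o's formula, $M(z_t)w_t+\int_0^tWw\,ds$ is a bounded martingale. Since $w$ decays exponentially, $-\mu\dot w_t=\E[\int_t^\infty Ww\,ds\mid\mathcal F_t]$. Pairing with $\dot\zeta_t$ and using Fubini's theorem gives~\eqref{eq:EL}. In particular, for fixed $z_0$,
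\begin{equation}
\label{eq:var}
\ip f{M(z_0)f}=\min_{\zeta_0=f}\cB(\zeta,\zeta)=\cB(w^f,w^f)\ .
\end{equation}
With $\mu=1$ and $W=\Omega^2$ the minimum is $\ip f{\Omega f}$, which gives the two-sided bound. Truncating the coordinates of $\zeta$ to $[0,1]$ does not increase $\cB$. Hence $M$ is a Dirichlet form on a finite set, which is the statement about signs. The first bound in~\eqref{eq:rellich} follows from the expectation of~\eqref{eq:riccati}.

For the second, let $b_k$ be the part of $\cB(w^f,w^f)$ located at distance at least $k\lceil\xi\rceil$ from the support of $f$. Let $\chi$ rise linearly from $0$ to $1$ between the distances $k\lceil\xi\rceil$ and $(k+1)\lceil\xi\rceil$. Since $|\nabla\chi|\le1/\xi$,
\[
0=\cB(\chi w^f,w^f)\ge b_{k+1}-C(b_k-b_{k+1})\ .
\]
So $b_k\le Ce^{-ck}[f]^2$. If $\chi g=g$, then $|\ip g{Mf}|=|\cB(\chi w^g,w^f)|\le C[g]\,b_k^{1/2}$.
\end{proof}

Consequently $f\mapsto w^f_t$ preserves positivity and is a contraction on $\ell^1(\mu)$, $\ell^2(\mu)$ and $\ell^\infty$.

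Put $\bar M=\E M$. The Brascamp--Lieb inequality~\cite{bl} gives $2\Var h\le K\,\E\ip{\partial h}{\Omega^{-1}\partial h}$. Together with integration by parts and the uncertainty relation, it yields
\begin{equation}
\label{eq:apriori}
2\Var\pi(f)=\ip f{\bar Mf}\ ,\qquad\ip g{\bar M^{-1}g}\le2\Var\phi(g)\le K\ip g{\Omega^{-1}g}\ .
\end{equation}
Both variances in Theorem~\ref{thm:limit} are therefore at most $C\norm f\norm{\Omega f}$ for a sample $f$. They are equicontinuous on $\cK_\Lambda$ in the supremum norm, so it suffices to prove convergence for a countable dense family.

The potential of $H+s\phi(g)+\frac K2s^2\norm{\Omega^{-1}g}^2$ is jointly convex in $(\phi,s)$. By Pr\'ekopa's theorem and the Trotter formula, its ground state energy is convex in $s$. For $h=\phi(g)-\E\phi(g)$, second-order perturbation theory now gives $2\E[h(-\mathcal L)^{-1}h]\le K\norm{\Omega^{-1}g}^2$. Also $2\E[h(-\mathcal L)h]\le K\norm g^2$. By the spectral theorem,
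\begin{equation}
\label{eq:cov}
\begin{gathered}
|\Cov(\phi(g),\phi(g'))|\le C\norm{\Omega^{-1}g}\norm{g'}\ ,\\
0\le\Cov(\ip g{z_0},\ip g{z_t})\le C\norm{\Omega^{-1}g}^2/t\ .
\end{gathered}
\end{equation}

\begin{lemma}
\label{lem:conc}
There is $\gamma=\gamma(K)>0$ such that $\Var\ip f{Mf}\le C[f]^2\norm{\Omega f}^\gamma$ whenever $\norm f_\infty\le1$.
\end{lemma}

\begin{proof}
Fix $z_0$ and write $\mathsf D\zeta=(\dot\zeta,\Omega\zeta)$. We work in $L^q(\mathbb P\otimes dt)$ with values in Euclidean space. The map
\[
\mathcal Rh=\mathsf D\int_0^te^{-(t-s)\Omega}h_s\,ds
\]
is an isometry of $L^2$. It is bounded on $L^4$ and $L^{4/3}$ by an absolute constant. This is maximal regularity~\cite{desimon}: the Calder\'on--Zygmund theorem for Hilbert space valued functions applies because $\norm{\Omega^2e^{-t\Omega}}\le t^{-2}$.

Let $\mathcal P$ be the conditional expectation onto progressively measurable processes. Then $\Pi=\mathcal R\mathcal P\mathcal R^*$ is the orthogonal projection onto $\{\mathsf D\zeta:\zeta\text{ adapted},\ \zeta_0=0\}$. By interpolation there is $q=q(K)\in(2,4)$ with $(1-K^{-2})\norm\Pi_{L^q}<1$.

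Put $w=w^f$, $w^0_t=e^{-t\Omega}f$ and $\mathsf A=\operatorname{diag}(\mu,\Omega^{-1}W\Omega^{-1})$. We have $\Pi\mathsf A\mathsf Dw=0$ by~\eqref{eq:EL}, and $\Pi\mathsf Dw=\mathsf Dw-\mathsf Dw^0$. Hence
\[
\mathsf Dw=\mathsf Dw^0+\Pi(1-\mathsf A/K)\mathsf Dw\ .
\]
The Neumann series converges in both $L^2$ and $L^q$. Since $|\nabla w|\le2$,
\[
\E\int\sum_i(\nabla w)_i^4\,dt\le C\,\E\int\norm{\mathsf Dw}^q\,dt\le C\int\norm{\mathsf Dw^0}^q\,dt\le C[f]^2\norm{\Omega f}^{q-2}\ .
\]

Let $z'$ start at $z_0+v$ with the same noise. The difference $z'-z$ is an average of derivative flows, so $\E\int\norm{\nabla(z'-z)}^2dt\le C[v]^2$. Use $w$ as a competitor in~\eqref{eq:var} at $z_0+v$. By $|V_i'''|\le K$,
\begin{align*}
\ip f{(M(z_0+v)-M(z_0))f}&\le K\,\E\int\sum_i|\nabla(z'-z)|_i(\nabla w)_i^2\,dt\\
&\le C[v][f]\norm{\Omega f}^{(q-2)/2}\ .
\end{align*}
The Brascamp--Lieb inequality finishes the proof, with $\gamma=q-2$.
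\end{proof}

\paragraph{The derivative flow becomes deterministic.}
Put $x_n=0$, $\ell=\ell_n$, $f=F^{0,\ell}$, $w=w^f$ and $u_n=\E w$. In the rest of this section, constants may depend on $F$ and on a fixed $T$. We claim that
\begin{equation}
\label{eq:det}
\sup_{t\le T\ell}\E\norm{w_t-u_n(t)}^2=o(\ell)\ .
\end{equation}
By linearity we may assume $F\ge0$. By~\eqref{eq:var}, $\E\int\norm{\Omega w}^2dt\le C$.

Let $\chi$ equal $1$ on $|i|\le R\ell$ and fall linearly to $0$ at $|i|=2R\ell$, with $R$ large. By~\eqref{eq:rellich}, $\E|\frac d{dt}\ip\chi{\mu w}|\le C\norm{\Omega\chi}\norm f\le CR^{-1/2}$ for large $n$. Since $\sum_i\mu_iw_i$ does not increase, $\E\sum_{|i|>2R\ell}w_i^2\le CR^{-1/2}\ell$ for $t\le T\ell$.

These two bounds give, for every $\theta>0$, a piecewise linear interpolation $\mathcal I$ on a truncated grid such that
\[
\E\int_0^{T\ell}\norm{w-\mathcal Iw}^2dt\le\theta^2\ell^2\ .
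\]
Here $\mathcal Iw$ is a combination, with bounded coefficients, of at most $C_\theta$ tent functions of width $\asymp_\theta\ell$. The same estimate holds for $u_n$. With $\tilde M=M(z_t)-\bar M$, positivity of $M$ gives
\[
\tfrac12\tfrac d{dt}\E\ip{w-u_n}{\mu(w-u_n)}\le-\E\ip w{\tilde Mu_n}\ .
\]
Take a second interpolation $\mathcal I'$, with parameter $\theta'$, and split
\[
\ip w{\tilde Mu_n}=\ip{w-\mathcal Iw}{\tilde Mu_n}+\ip{\tilde M\mathcal Iw}{u_n-\mathcal I'u_n}+\ip{\mathcal Iw}{\tilde M\mathcal I'u_n}\ .
\]
Apply $\ell^{-1}\int_0^{T\ell}\E|\cdot|\,dt$ to each term. The first gives at most $C\theta$, by~\eqref{eq:rellich} for $u_n$. The second gives at most $C_\theta\theta'$, by~\eqref{eq:rellich} for the tents. The third tends to zero by Lemma~\ref{lem:conc} and polarization. This proves~\eqref{eq:det}.

\paragraph{The limit equation.}
Rescale space and time by $\ell$. The energy is scale invariant, so $\dot w$, $w'$ and the flux $V''w'$ are bounded in $L^2(\mathbb P\otimes dt\,dy)$. Pass to a subsequence along which $\mu\rightharpoonup m$ and, for each $F$ in our countable family, $u_n\to u$ in $L^2_{\rm loc}$ and weakly in energy, and $\E V''w'\rightharpoonup\sigma$. Then $u(0,\cdot)=F$ and $\mu\dot u_n=\partial_t(\mu u_n)\rightharpoonup m\dot u$. The pinning term is locally $O(\ell^2/\xi^2)$. So~\eqref{eq:EL} gives
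\begin{equation}
\label{eq:weak}
\iint(m\dot u\dot\zeta+\sigma\zeta')=0\ ,\qquad\zeta\in C_c^\infty((0,\infty)\times\R)\ .
\end{equation}

Let $\tilde w$ be a second flow, started from a member $\tilde F$ of the family at rescaled time $-s\le0$. By stationarity, its limits $\tilde u,\tilde\sigma$ are those belonging to $\tilde F$, evaluated at time $t+s$. Test~\eqref{eq:EL} with $\zeta\tilde w$. By~\eqref{eq:det}, $\tilde w\to\tilde u$ strongly on the support of $\zeta$, and therefore
\begin{multline}
\label{eq:divcurl}
\E\iint\zeta\,(\mu\dot w\dot{\tilde w}+V''w'\tilde w')=-\E\iint\tilde w\,(\mu\dot w\dot\zeta+V''w'\zeta')+o(1)\\
\longrightarrow-\iint\tilde u\,(m\dot u\dot\zeta+\sigma\zeta')=\iint\zeta\,(m\dot u\dot{\tilde u}+\sigma\tilde u')\ .
\end{multline}
The last step uses~\eqref{eq:weak}. We can equally test the equation for $\tilde w$ with $\zeta w$. Hence $\sigma\tilde u'=\tilde\sigma u'$ almost everywhere.

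Now take $\tilde w=w$ and $\zeta\ge0$ in~\eqref{eq:divcurl}. Use $\mu\dot w^2\ge2\mu\dot w\dot u-\mu\dot u^2$ for the kinetic term and weak lower semicontinuity for the other. This gives $\sigma u'\ge K^{-1}\max(u'^2,\sigma^2)$. So $\sigma=0$ where $u'=0$, and $\sigma/u'\in[K^{-1},K]$ elsewhere.

As $s$, $F$ and $\tilde F$ are arbitrary, Fubini's theorem shows that for almost every $y$ this ratio depends neither on $t$ nor on $F$. Call it $a(y)$, and put $a=1$ where it is never defined. Then $\sigma=au'$.

For harmonic chains, the equation shows that $\E V''w'$, integrated against a test function of $t$, is compact in $L^2_{\rm loc}(dy)$. Hence $u'=\sigma\cdot\lim(1/V'')$, and $1/a$ may be taken to be this weak-$*$ limit.

\paragraph{The variances.}
A finite energy solution of~\eqref{eq:weak} with $\sigma=au'$ is the minimizer in~\eqref{eq:D}, so $u(t)=e^{-t\cA}F$. Taking $\zeta=(1-t)_+F$ in~\eqref{eq:EL} gives $\ip f{\bar Mf}\to\cD_{m,a}(F)$.

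For $\eta$, let $G$ be compactly supported and Lipschitz, with $F=-G'/m$ Lipschitz. Such functions approximate every element of $\cK_\Lambda$ uniformly, within a fixed $\cK_{\Lambda'}$. Add to $F^{0,\ell}$ a vanishing multiple of a sampled bump to obtain $f$ with $\sum_i\mu_if_i=0$. Then $\phi(\mu f)/\ell=\eta(g)$, where the $g$ are samples of functions converging to $G$ within a fixed $\cK_{\Lambda'}$.

Let $\kappa(t)$ be the autocovariance of this observable in unscaled time. Since $-\mathcal L\phi(\mu f)=\partial_fU$, integration by parts gives $-2\dot\kappa(t)=\ell^{-2}\ip{\mu f}{\E w^f_t}$. The convergence of this pairing extends from the countable family by $\ell^2(\mu)$-contractivity. Also $\kappa(T\ell)=O(1/T)$ by~\eqref{eq:cov}. Letting $n\to\infty$ and then $T\to\infty$, we get
\[
2\Var\eta(g)\to\int_0^\infty\ip F{e^{-t\cA}F}_{L^2(m)}\,dt=\ip F{\cA^{-1}F}_{L^2(m)}\ .
\]
Let $\mathsf d=a\partial_y\colon L^2(m)\to L^2(1/a)$. Then $F=\mathsf d^*G$ and $\cA^2=\mathsf d^*\mathsf d$. By polar decomposition the limit equals $\ip G{(\mathsf d\mathsf d^*)^{1/2}G}_{L^2(1/a)}=\cD_{1/a,1/m}(G)$. This proves Theorem~\ref{thm:limit}.

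The same limit equals $\sup_F(2\int GF'-\cD_{m,a}(F))$, taken over compactly supported Lipschitz $F$. Sampling a nearly optimal $F$ shows that the lower bound in~\eqref{eq:apriori} is attained in the limit. Since this holds along a subsequence of every sequence,
\begin{equation}
\label{eq:pure}
2\Var\phi(g)-\ip g{\bar M^{-1}g}\to0\ ,\qquad g=\nabla^TG^{x,\ell}\ ,
\end{equation}
as $\ell\to\infty$ and $\ell/\xi\to0$, uniformly over chains, interior $x$ and $G\in\cK_\Lambda$.

\section{Proof of Theorem~\ref{thm:entropy}}

\paragraph{Short wavelengths.}
Fix an interior cut. Call a vector $v$ supported on one side \emph{$\tau$-fine} if $\sum_iv_i^2/d_i\le\tau[v]^2$.

\begin{lemma}
\label{lem:fine}
The following hold for all sufficiently small $\tau$, depending on $K$.
\begin{enumerate}
\item If $v\in\R^A$, $u\in\R^B$ and one of them is $\tau$-fine, then $|\ip v{\bar Mu}|\le C\tau^{1/48}[v][u]$.
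\item Let $\mathfrak a$ be generated by modes $(Q_k,\pi(e_k))$ located in $A$. If the common kernel $\cN\subset\R^A$ of the $Q_k$ consists of $\tau$-fine vectors, then
\[
S(0)\le S(\mathfrak a)+C\tau^{1/25}\log\xi\ .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Partition each side into intervals $J$ with $|J|\asymp\min(d_J,\xi)$, where $d_J=\min_Jd_i$. Halve each $J$ repeatedly, as evenly as possible, down to single sites. This gives a Haar expansion $v=\sum_Iv_Ih_I$ with $|h_I|\le1_I$. The coefficient of depth $0$ is the mean of $v$ on $J$. A coefficient of depth $k\ge1$ is the difference of the means on the two halves of an interval of length $\asymp2^{-k}|J|$. Each $J$ has at most $2^k$ terms of depth $k$, with disjoint supports.

Put $\omega_I=2^k(1+d_J/\xi)$. For $v$ supported on one side,
\[
\sum_Iv_I^2\le C[v]^2\ ,\qquad\sum_I\omega_I^{-2}v_I^2\le C\sum_iv_i^2/d_i\ .
\]
In the first inequality, the terms of positive depth use disjoint sets of pairs in the definition of $[v]$. Those of depth $0$ use $\sum_iv_i^2/\min(d_i,\xi)\le C[v]^2$, which comes from the pairs across the cut and the mass term. The second inequality follows from Cauchy--Schwarz. Put $(\mathsf Tv)_I=\omega_I^{-1/24}v_I$. Then $\norm{\mathsf Tv}\le C[v]$, and by H\"older's inequality
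\begin{equation}
\label{eq:T}
\norm{\mathsf Tv}^2\le C\tau^{1/24}[v]^2\qquad\text{for $\tau$-fine $v$.}
\end{equation}

Choose $\chi_J\ge1_J$, supported on the side of $J$ within distance $|J|$ of it, with $\norm{\Omega\chi_J}^2\le C/|J|$ and $[\chi_J]\le C$. Let $I$ run over depth $k$ in $J\subset A$, and $I'$ over depth $k'$ in $J'\subset B$. The entries of $M_{AB}$ have one sign, so
\[
\sum_{I,I'}\ip{h_I}{Mh_{I'}}^2\le\sum_I\ip{1_I}{M\chi_{J'}}^2\le\min\big\{C2^{-k}|J|\,\norm{M\chi_{J'}}^2,\ \ip{\chi_J}{M\chi_{J'}}^2\big\}\ .
\]
By~\eqref{eq:rellich} and symmetry, the expectation of the left side is at most
\[
C\min\big\{2^{-k}|J|/|J'|,\ 2^{-k'}|J'|/|J|,\ e^{-c(d_J+d_{J'})/\xi}\big\}\ .
\]
The smaller of the first two terms is at most $2^{-(k+k')/2}$, and also at most $r=\min(|J|/|J'|,|J'|/|J|)$. Put $\mathsf H_{II'}=(\omega_I\omega_{I'})^{1/24}\ip{h_I}{Mh_{I'}}$, so that $\ip v{Mu}=\ip{\mathsf Tv}{\mathsf H\mathsf Tu}$. A geometric mean gives
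\begin{equation}
\label{eq:H}
\sum_{I,I'}\E\mathsf H_{II'}^2\le C\,2^{-(k+k')/12}\,r^{1/3}e^{-c(d_J+d_{J'})/\xi}\ .
\end{equation}
The Schur test for blocks gives $\norm{\E\mathsf H}\le C$. With~\eqref{eq:T}, this proves the first claim.

For the second claim, measure $Q=(Q_k)$. Given the outcome $q$, the remaining state has wave function $\psi_q(v,u)\propto\psi(\sum_kq_ke_k+v+u)$ on $\cN\oplus\R^B$. Let $\rho_q$ be its reduction to $\cN$. By monotonicity of relative entropy, measuring the conditioning system can only increase conditional entropy. Thus
\[
S(0)\le S(\mathfrak a)+\E S(\rho_Q)\ .
\]
The first claim gives $[v+u]^2\ge c([v]^2+[u]^2)$ on $\cN\oplus\R^B$. Give $\cN$ the Euclidean norm $|v|=c[v]$, with $c$ small. By Pr\'ekopa's theorem, the marginal density $\varphi^2$ of $v$ under $\psi_q^2$ is $e^{-|v|^2/2}$ times a log-concave function. Define a quadratic form on $\cN$ by
\[
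\ip v{\mathsf F_qv}=\E\big[\Var(\partial_vU\mid\phi_A)\bigm|Q=q\big]\ ,
\]
and use orthonormal coordinates in which it is diagonal.

For $t_j>0$, let $\mathsf N$ be the operator on $L^2(\cN)$ with form $\sum_jt_j\int|\partial_j(f/\varphi)|^2\varphi^2$. Since $\partial_j\log(\psi_q/\varphi)=\E[\partial_jU\mid\phi_A]-\partial_jU$, we have $\tr\rho_q\mathsf N=\sum_jt_j(\mathsf F_q)_{jj}$.

Caffarelli's theorem~\cite{caffarelli} states that a probability measure with a log-concave density relative to a Gaussian measure, of any covariance, is its image under a $1$-Lipschitz map. Apply it in the coordinates $v_j/\sqrt{t_j}$. Pulling functions back by this map preserves norms and does not increase the form. By the min-max principle, the ordered eigenvalues of $\mathsf N$ dominate the Gaussian ones, which are $\sum_jt_jn_j$ with $n_j\in\mathbb N_0$. The Gibbs inequality gives
\[
S(\rho_q)\le\inf_t\sum_j\big(t_j(\mathsf F_q)_{jj}-\log(1-e^{-t_j})\big)=\tr\sg(\mathsf F_q)\le C\tr\mathsf F_q^{24/25}\ .
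\]

The Brascamp--Lieb inequality in the variables $\phi_B$ gives
\[
\E\ip v{\mathsf F_Qv}\le C\,\E\sup_{u\in\R^B}\frac{\ip v{Mu}^2}{[u]^2}\le C\ip{\mathsf Tv}{\mathsf G\mathsf Tv}\ ,\qquad\mathsf G=\E\,\mathsf H\mathsf H^T\ .
\]
By concavity, \eqref{eq:T} and~\eqref{eq:H},
\[
\E S(\rho_Q)\le C\tau^{1/25}\sum_I\mathsf G_{II}^{24/25}\le C\tau^{1/25}\sum_{J,k}2^{k/25}\big(2^{-k/12}e^{-cd_J/\xi}\big)^{24/25}\ .
\]
The last sum is at most $C\log\xi$.
\end{proof}

An \emph{$R$-cell} is an interval $\Delta$ on one side with $|\Delta|\asymp\max(1,d_\Delta/R)$, which is a single site if $d_\Delta\le R$. If $v$ has mean zero on each of some disjoint $R$-cells, Poincar\'e's inequality gives
\begin{equation}
\label{eq:cells}
\sum_\Delta\sum_{i\in\Delta}\frac{v_i^2}{d_i}+\sum_{d_i>R\xi}\frac{v_i^2}{d_i}\le\frac CR[v]^2\ .
\end{equation}
With Lemma~\ref{lem:fine}, \eqref{eq:gauss} and~\eqref{eq:apriori}, this bounds $S(0)$ in terms of $K$ and $\xi$. We may therefore assume that $\xi$ is large.

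\paragraph{Proof of (a).}
We compare the chain with a harmonic one. Partition the sites of $A$ with $d_i\le R\xi$ into $n\le CR\log(R\xi)$ $R$-cells. Do the same in $B$ with a much larger parameter $R'$. Let $Q=(Q_A,Q_B)$ be the vector of cell means of $\phi$. Put
\[
X=2\Cov Q\ ,\qquad X_0=Q\bar M^{-1}Q^T\le X\ .
\]
For positive matrices, let $\varrho(X,X')=\sum_k|\log\lambda_k|$, where the $\lambda_k$ are the eigenvalues of $X^{-1}X'$. This quantity is invariant under congruence and inversion. By interlacing, it does not increase on passing to principal submatrices.

We claim that for every $\theta'>0$ there is a harmonic chain with the same $K$ and $\xi$ whose matrix $X'=2\Cov Q$ satisfies
\begin{equation}
\label{eq:close}
\varrho(X,X')+\varrho(X_0,X')\le\theta'\log\xi+O(1)\ .
\end{equation}

First we choose a basis. Let $j_*=\lfloor\log_2(\xi/8)\rfloor$, and give the cell $\Delta$ the level $j=\min(j_*,\lfloor\log_2d_\Delta\rfloor)$. Let $\Delta_j$ be the first cell of level $j$ in $A$. Replace $Q_\Delta$ by $\phi(g_\Delta)=Q_\Delta-Q_{\Delta_{j+1}}$ if $j<j_*$, and put $\phi(g_\Delta)=Q_\Delta$ if $j=j_*$.

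As dual vector $v_\Delta$ take a tent of mean $1$ in $\Delta$, unless $\Delta=\Delta_j$. In that case take a function which equals $1$ on all cells of lower level, has mean $1$ on $\Delta_j$, and has mean $0$ on the other cells. We can arrange that
\[
\norm{\Omega^{-1}g_\Delta}^2+\norm{v_\Delta}^2\le C_{R'}2^j\ ,\qquad\norm{g_\Delta}^2+\norm{\Omega v_\Delta}^2\le C_{R'}2^{-j}\ .
\]
Each level has at most $C_{R'}$ cells. By~\eqref{eq:cov}, the entries of $X$ in this basis are at most $C_{R'}2^{-|j-j'|/2}$. So are those of the matrix $\ip{v_\Delta}{\Omega v_{\Delta'}}$, which dominates $X_0^{-1}/K$. Hence
\begin{equation}
\label{eq:riesz}
C_{R'}^{-1}\le X_0\le X\le C_{R'}\ .
\end{equation}
These bounds hold for every chain. By~\eqref{eq:pure}, $\tr(X-X_0)=o(\log\xi)$ in this basis.

Next we construct the harmonic chain, keeping the $\mu_i$ and $p_i$. Fix $\Lambda$ and $\theta>0$. Call two chains \emph{close at $\ell$} if their values of $\Var\eta(F^{0,\ell})$ differ by at most $\theta$ on $\cK_\Lambda$. Theorem~\ref{thm:limit} gives two facts, each by contradiction.
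\begin{enumerate}
\item There is $N$ such that two harmonic chains which agree for $2^{-N}\ell\le|i|\le2^N\ell$ are close at $\ell$, provided $2^N\le\ell\le2^{-N}\xi$. Indeed, as $N\to\infty$ their weak-$*$ limits coincide.
\item Given $N'$, if $\ell$ and $\xi/\ell$ are large enough, then every chain is close to some one harmonic chain at all the scales $\ell,2\ell,\dots,2^{N'}\ell$. Indeed, given a limit $(m,a)$, choose each $1/V_i''$ to be the mean of $1/a$ over the rescaled bond.
\end{enumerate}
Take $N'\ge N/\theta$. In each annulus $2^{bN'}\le|i|<2^{(b+1)N'}$ to which the second fact applies, use the springs it provides. Use unit springs elsewhere. By the first fact, the variances of the resulting harmonic chain are within $2\theta$ of those of the given chain at all but $C\theta\log\xi+O(1)$ dyadic scales.

The entries with $|j-j'|>D$ contribute at most $C_{R'}2^{-D}\log\xi$ to the squared Hilbert--Schmidt norm of $X-X'$. For $\Lambda=C_{R'}2^D$, polarization shows that the other entries contribute at most $C_{R',D}\,\theta\log\xi+O(1)$. Choose $D$ large and then $\theta$ small. The dimension is at most $C_{R'}\log\xi$, so the trace norm of $X-X'$ is an arbitrarily small multiple of $\log\xi$, plus $O(1)$. With~\eqref{eq:riesz}, this proves~\eqref{eq:close}.

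Return to the basis of cell means. Let $\mathfrak a$ be generated by $Q_A$ and the dual vectors in $\R^A$ which are $\bar M$-orthogonal to $\ker Q_A$. Its momentum matrix $Y$ and the matrix $X_0$ satisfy
\begin{align*}
\ip q{Yq}&=\min\{\ip v{\bar Mv}:Q_Av=q\}\ ,\\
\ip q{(X_0^{-1})_{AA}q}&=\min\{\ip{v+u}{\bar M(v+u)}:Q_Av=q,\ Q_Bu=0\}\ ,
\end{align*}
where $v\in\R^A$ and $u\in\R^B$. By~\eqref{eq:cells} and Lemma~\ref{lem:fine}, $Y\le(1+C(R')^{-1/24})(X_0^{-1})_{AA}$.

Let $\nu_k'^2$ be the eigenvalues of $X'_{AA}(X'^{-1})_{AA}$. By~\eqref{eq:harm} and the monotonicity of canonical correlations, $\sum_k\se(\nu_k')\le\frac14\log\xi+C$. By the Gel'fand--Naimark theorem~\cite{bhatia}, replacing one factor in a product of two positive matrices moves the ordered logarithms of its eigenvalues, in $\ell^1$, by at most the distance $\varrho$ between the old and new factors. So Lemma~\ref{lem:fine}, \eqref{eq:gauss}, \eqref{eq:s} and~\eqref{eq:close} give, for any $\theta_0>0$,
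\[
S(0)\le\Big(\frac14+CR^{-1/25}+CR\theta_0+C_{\theta_0}\big(R(R')^{-1/24}+\theta'\big)\Big)\log\xi+O(1)\ .
\]
Choosing $R$, $\theta_0$, $R'$ and $\theta'$ in this order proves (a).

\paragraph{Most scales are flat.}
Put $\cD=\cD_{1,1}$. For constant $m,a$ we have $\cD_{m,a}=\sqrt{ma}\,\cD$. Given $\Lambda$ and $\theta$, call $(x,\ell)$ \emph{flat} if the samples of $\cK_\Lambda$ are supported in the chain and there is $Z\in[K^{-1},K]$ such that, for all $F\in\cK_\Lambda$,
\[
2\Var\pi(F^{x,\ell})\le Z(\cD(F)+\theta)\ ,\qquad2\Var\eta(F^{x,\ell})\le Z^{-1}(\cD(F)+\theta)\ .
\]

\begin{lemma}
\label{lem:flat}
Given $\Lambda$, $\theta\in(0,1)$ and an integer $\Gamma\ge2$, there is $\delta>0$ with the following property. For all but $O(1)L\xi^{-\delta}$ interior $x$, at most $\theta\log\xi+O(1)$ of the pairs $(x,\Gamma^b)$ with $1\le\Gamma^b\le\xi$ are not flat.
\end{lemma}

\begin{proof}
Consider $\Gamma$-adic intervals $I$ at distance at least $\xi/2$ from the ends. Call $I$ bad if $(x,|I|)$ is not flat for some $x\in I$. We claim that there is $k_0\ge2$ such that each $I$ with $\Gamma^{k_0}\le|I|\le\Gamma^{-k_0}\xi$ admits a $k\le k_0$ for which the proportion of bad descendants, averaged over generations $1,\dots,k$, is at most $\theta/4$.

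Otherwise, apply Theorem~\ref{thm:limit} to counterexamples with $k_0\to\infty$, rescaled to $[0,1]$. Let $y\in(0,1)$ be a Lebesgue point of $m$ and $a$. Their dilations about $y$ converge to constants, boundedly and locally in measure. Insert the minimizers for these constants into~\eqref{eq:D}, and use equicontinuity on $\cK_{\Lambda+1}$. It follows that for each $j\ge j(y)$, the descendant of generation $j$ containing $y$ is eventually not bad; one takes $Z=\sqrt{m(y)a(y)}$. The upper limit of the proportion of bad intervals in generation $j$ therefore tends to zero as $j\to\infty$. This is a contradiction.

Now let $n=\lfloor\log_\Gamma\xi\rfloor-k_0$, and choose $x$ uniformly in a $\Gamma$-adic interval of length $\Gamma^n$. Reveal its digits in groups, using the number $k$ supplied by the claim for the current interval. The number of bad intervals met, minus $\theta/4$ times the number of digits revealed, is a supermartingale. It has at most $n$ steps, each bounded by $k_0$. By Azuma's inequality it ends above $\theta n/4$ with probability at most $\exp(-\theta^2n/(32k_0^2))$. Only $O(k_0)$ scales have been left out.
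\end{proof}

\paragraph{Proof of (b).}
We use wave packets of the modes of a uniformly accelerated observer~\cite{unruh}. For $F$ supported in $[0,\infty)$, put $\check F(y)=F(-y)$ and $\hat F(k)=\int F(e^s)e^{-\mathrm iks}ds$. The logarithm maps the half-plane in~\eqref{eq:D} conformally to a strip of width $\pi$. Hence
\begin{equation}
\label{eq:mellin}
\begin{gathered}
\tfrac12\cD(F\pm\check F)=\int|\hat F|^2\,k\Big(\tanh\frac{\pi k}2\Big)^{\pm1}\frac{dk}{2\pi}\ ,\\
\cD(F)=\int|\hat F|^2\,k\coth(\pi k)\,\frac{dk}{2\pi}\ .
\end{gathered}
\end{equation}

Take a large integer $R$ and a much larger multiple $\Gamma$ of $R$. Put $e^\Theta=\Gamma(1-1/R)$. The \emph{block} $(1,e^\Theta]$ lies between the \emph{gaps} $(1-1/R,1]$ and $(e^\Theta,\Gamma]$. For $\lambda\in(\pi/\Theta)\mathbb Z$ with $0<\lambda\le R$, define on the block
\[
F_\lambda(y)=\sqrt{2/\Theta}\,\sin(\lambda\log y)\ ,\qquad G_\lambda(y)=\lambda^{-1}\sqrt{2/\Theta}\,\cos(\lambda\log y)\ .
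\]
Extend $F_\lambda$ by zero, and let $G_\lambda$ fall linearly to zero across the gaps. Then $\int G_\lambda F_{\lambda'}'=\delta_{\lambda\lambda'}$.

For $\ell=\Gamma^b$ with $b\ge b_0$ and $\Gamma^{b+1}\le\xi/2$, put $Q_{b\lambda}=\eta(G_\lambda^{0,\ell})$. As dual vectors $e_{b\lambda}$ take linear combinations of the $F_{\lambda'}^{0,\ell}$; their coefficient matrix tends to the identity as $b\to\infty$. Different blocks are exactly biorthogonal because of their supports. This defines modes $\mathfrak a_{b\lambda}$ in $A$. The functions $-\check G_\lambda$ and $\check F_\lambda$ define modes $\mathfrak b_{b\lambda}$ in $B$ in the same way.

Below, $o(1)$ refers to $\Gamma\to\infty$ with $R$ fixed. The parameters $\Lambda$, $1/\theta$ and $b_0$ are chosen large in terms of $R$ and $\Gamma$.

The functions $F_\lambda$ and $\lambda G_\lambda$ have norm $1+o(1)$ in $L^2(dy/y)$. By direct integration, their transforms are bounded by
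\[
C_R\,\Theta^{-1/2}\,\big||k|-\lambda\big|^{-1}(1+|k|)^{-1}\ .
\]
So for these functions each integral in~\eqref{eq:mellin} equals the value of its multiplier at $\lambda$, up to $o(1)$, uniformly in $\lambda\le R$.

Suppose that $(0,\Gamma^b)$ is flat. Then $\mathfrak a_{b\lambda}$ has $\nu\le(1+o(1))\coth\pi\lambda$, since $Z$ cancels. By~\eqref{eq:s} and~\eqref{eq:gauss},
\begin{equation}
\label{eq:up}
\sum_\lambda S(\mathfrak a_{b\lambda})\le\frac\Theta\pi\int_0^\infty\sg\Big(\frac1{e^{2\pi\lambda}-1}\Big)d\lambda+o(\Theta)=\frac\Theta6+o(\Theta)\ .
\end{equation}

For $\lambda\ge1/R$, let $(Q^\pm,P^\pm)$ be the sum and difference of the modes $\mathfrak a_{b\lambda}$ and $\mathfrak b_{b\lambda}$, divided by $\sqrt2$. With $\omega_\pm=Z\lambda(\tanh(\pi\lambda/2))^{\pm1}$, flatness gives
\[
\omega_\pm\Var Q^\pm+\omega_\pm^{-1}\Var P^\pm\le1+o(1)\ .
\]
So the pair contains $o(1)$ quanta relative to a pure Gaussian state. Its entropy is therefore $o(1)$, and it is $o(1)$-close to that state in trace norm. The marginal of the Gaussian state is thermal with $\nu=\coth\pi\lambda$. By lower semicontinuity of entropy,
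\begin{equation}
\label{eq:low}
\sum_{\lambda\ge1/R}\big(S(\mathfrak a_{b\lambda})-S(\mathfrak a_{b\lambda}\mathfrak b_{b\lambda})\big)\ge\frac\Theta\pi\int_{1/R}^R\sg\Big(\frac1{e^{2\pi\lambda}-1}\Big)d\lambda-o(\Theta)\ .
\end{equation}

Now let the cut be non-exceptional in Lemma~\ref{lem:flat}. There are $\log\xi/\log\Gamma+O(1)$ blocks, and $\Theta/\log\Gamma\to1$. Let $\mathfrak a$ and $\mathfrak b$ collect the modes in~\eqref{eq:low} from all flat blocks. Strong subadditivity gives
\[
-S(0)\le S(\mathfrak b\mid A)\le S(\mathfrak b\mid\mathfrak a)\le\sum_{b,\lambda}S(\mathfrak b_{b\lambda}\mid\mathfrak a_{b\lambda})\ .
\]
With~\eqref{eq:low}, this yields $S(0)\ge(\frac16-\frac\varepsilon2)\log\xi-O(1)$ for suitable parameters.

For the upper bound, use the $Q_{b\lambda}$ of all blocks, together with the means on a family of $R$-cells. The family consists of the gaps and of $O(1)$ further cells partitioning the remaining sites $1\le i\le R\xi$. We check that every $v\in\R^A$ in the common kernel is $CR^{-1/2}$-fine. By~\eqref{eq:cells}, only the blocks need attention.

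Put $\mathbf v(s)=v_{\lceil e^s\rceil}$. Summation by parts and the vanishing of the gap means show that, on each block, $\mathbf v$ is orthogonal in $L^2(ds)$ to the sines of frequency at most $R$. Cut $v$ off linearly between $\xi/2$ and $\xi$, and interpolate it linearly. The result has $\cD\le C[v]^2$. By~\eqref{eq:mellin}, its $H^{1/2}$ norm as a function of $s$ is at most $C[v]$. On the blocks it differs from $\mathbf v$ by at most $CR^{-1/2}[v]$ in $L^2(ds)$. Splitting it at frequency $R^{1/2}$, we obtain $\mathbf v=\mathbf v_1+\mathbf v_2$ on the blocks, with
\[
\norm{\mathbf v_1}_{H^1}^2\le CR^{1/2}[v]^2\ ,\qquad\norm{\mathbf v_2}_{L^2}^2\le CR^{-1/2}[v]^2\ .
\]
On each block, one integration by parts bounds the squared norm of the sine series of $\mathbf v_1$ above frequency $R$ by $CR^{-1}\norm{\mathbf v_1}^2_{H^1(\rm block)}$. Summing over blocks gives $\norm{\mathbf v}_{L^2}^2\le CR^{-1/2}[v]^2$, as required.

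It remains to bound the entropy of the $n'\le\log\xi/\Theta+O(1)$ cell modes. As dual vector of a cell, take a tent of mean $1$ in it, corrected by multiples of the $e_{b\lambda}$ of the adjacent blocks so that all $Q_{b\lambda}$ vanish on it. Its norm $[\,\cdot\,]$ is at most $C_R\Theta^C$. The difference of the means on two consecutive cells is a sum of $O(\Theta)$ differences at comparable scales, so it has variance at most $C_R\Theta^2$ by~\eqref{eq:apriori}. The mean on the last cell has variance at most $C_R$.

Passing from the means to these variables does not change the determinant of the covariance matrix. By~\eqref{eq:s}, \eqref{eq:gauss} and Hadamard's inequality, the cell modes have entropy at most
\[
n'+\tfrac12\log\det(XY)\le C_R\,n'\log\Theta\ .
\]
Each non-flat block contributes at most $C_{R,\Gamma}$, by~\eqref{eq:apriori}. Lemma~\ref{lem:fine}, subadditivity and~\eqref{eq:up} now give
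\[
S(0)\le\Big(\frac16+CR^{-1/50}+o(1)+C_{R,\Gamma}\,\theta\Big)\log\xi+O(1)\ .
\]
Choose $R$, then $\Gamma$, then $\theta$. This proves (b) for large $\xi$. For bounded $\xi$, (b) holds on enlarging $C$. Part (c) was proved in Section~\ref{sec:example}.

\section{Accuracy and applicability of the result}

No constant depends on $L$. The choice $\xi=L/4$ describes a chain which is massless on its own scale, while $L\gg\xi$ describes a massive field in a large volume. The interaction need not be weak: $V_i(r)=\frac12r^2+\lambda_i\sqrt{1+r^2}$ is allowed for every bounded sequence $\lambda_i\ge0$. Since the statements are deterministic, they apply to each realization of any disorder satisfying~\eqref{eq:hyp}.

For harmonic chains, \eqref{eq:harm} gives (a) with $\varepsilon=0$. In general, $C$ and $\delta$ come from compactness, and the proof gives no rate in $\varepsilon$. Part (c) shows that the exceptional cuts in (b) cannot be removed when $K$ is large. The upper bound on $V_i''$ is used in Lemma~\ref{lem:conc}, so quartic potentials are not covered.

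\section{Summary and generalization}

Under the bounds~\eqref{eq:hyp}, the large-scale covariances of an interacting chain are given, along subsequences, by the powers $\pm\frac12$ of a Sturm--Liouville operator. Near most points and at most scales, that operator has almost constant coefficients. This yields the coefficient $\frac16$ without any symmetry. A background organized around one cut at all scales can raise the coefficient arbitrarily close to $\frac14$, and no background can raise it further.

We have not determined the largest coefficient for a fixed $K$, or the best exponent $\delta$. Fields with several components would need a substitute for the sign property in Lemma~\ref{lem:M}.

\end{document}
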